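# One First-Order Flatness Term Is Worth Two Zeroth-Order Terms: Tight Rates for the SAM, GAM and SAM+GAM Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) penalizes the largest loss in a neighborhood of the parameters, and gradient norm aware minimization (GAM) penalizes the largest gradient norm. The authors of GAM asked whether the stronger measure generalizes better, and why combining the two helps. We answer both questions in the worst case over bounded, continuously differentiable losses that are smooth near a population minimizer, with parameters in a high-dimensional $\ell_1$ ball. Suppose that $j$ zeroth-order and $k$ first-order mini-batch flatness terms are added to the training loss, and let $m=j+2k$. With optimal tuning, minimizers of this objective have excess risk $n^{-m/(2m+1)}$, up to logarithmic factors. The rates for SAM, GAM and SAM+GAM are therefore $n^{-1/3}$, $n^{-2/5}$ and $n^{-3/7}$. The lower bound holds on one constructed problem for all weights, all batch sizes and all radii up to a quarter of the radius of the ball, even when these are chosen from the data. The gain of GAM requires mini-batches, and the further gain of the combination requires two different radii. The results concern exact flatness objectives, not their one-step approximations.

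## 1. Introduction

Overparameterized models have many parameter values that fit the training data, and flatness is a common way to choose among them [12, 13]. SAM [11] penalizes the largest increase of the loss within a radius $\rho$. Zhang et al. [21] call this zeroth-order flatness. They introduce first-order flatness, which is $\rho$ times the largest gradient norm within the radius, and minimize it with GAM. In every row of their ImageNet table, accuracy increases from the base optimizer to SAM, then to GAM, then to SAM+GAM.

Their theory does not account for this order. Their generalization bound follows from the SAM bound by replacing zeroth-order flatness with the larger first-order flatness, so it cannot favor GAM. They end with two open problems:

1. Is a stronger flatness measure better for generalization?
2. What does combining the two measures contribute?

Comparing upper bounds cannot settle either problem. One needs a guarantee for one objective that no tuning of the other can reach.

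We prove matching upper and lower bounds for every finite combination of the two measures. As in [21], the loss is bounded and has no global Lipschitz or smoothness bound. We add one assumption: the loss is smooth near a population minimizer. Table 1 shows the outcome.

| Objective | $m$ | Excess risk $\varepsilon$ | Radius | Batch size |
|---|---|---|---|---|
| No penalty | 0 | constant | – | – |
| SAM | 1 | $(A^2/n)^{1/3}$ | $\varepsilon^{1/2}$ | $\varepsilon^{-1}$ |
| GAM | 2 | $(A^2/n)^{2/5}$ | $\varepsilon^{1/4}$ | $\varepsilon^{-1/2}$ |
| SAM+GAM | 3 | $(A^2/n)^{3/7}$ | $\varepsilon^{1/2}$ and $\varepsilon^{1/6}$ | $\varepsilon^{-1}$ |

*Table 1. Best worst-case excess risk of exact minimizers, up to logarithms, and a tuning that attains it. The domain is an $\ell_1$ ball of radius $A\ge100$ in dimension $7n\le d\le\mathrm{poly}(n)$, radii are at most $A/4$, and $n/A^2$ is large.*

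Our contributions are the following.

- We prove a generalization bound that uses mini-batch flatness at several radii. With $j$ zeroth-order and $k$ first-order terms, it gives the rate $n^{-m/(2m+1)}$ for $m=j+2k$.
- We show that SAM+GAM attains $n^{-3/7}$ with both terms computed on the same mini-batch. The proof uses a comparison inequality for empirical processes at two sample sizes.
- We prove a matching lower bound for every $m$. It also covers weight decay and data-dependent tuning. Both open problems thus have a positive answer for this class of problems.
- We show that the gain of GAM disappears with full-batch or single-example flatness, and that the gain of the combination disappears with a common radius.

## 2. Related Works

**Flat minima and generalization.** The bounds in [11, 21] are PAC-Bayesian and control a randomly perturbed population loss. The closest work to ours is by Norton and Royset [15]. They bound the unperturbed population loss by the largest training loss in a ball, using one cover and no Lipschitz constant. Our upper bound for SAM alone is essentially their argument. They consider a single radius and full-batch zeroth-order flatness.

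The role of the batch on which flatness is measured is studied in [1, 11, 19]. Benefits of SAM or flatness are known for particular networks [6, 17], and flat minima can also overfit [8, 16, 20]. Bounds based on Jacobian norms on the training data appear in [14, 18]. We know of no earlier matching bounds that separate the SAM, GAM and SAM+GAM objectives.

**Chaining and comparison inequalities.** Our upper bounds use Dudley's chaining [9]. Chained generalization bounds such as [7] assume regularity of the loss, whereas we control each increment by observed flatness. Our comparison lemma uses Lindeberg replacement for a soft maximum, a device from [4, 5]. Placing spurious minima at the words of a code follows Feldman [10].

## 3. Preliminaries

**Notations.** Let $S=(z_1,\dots,z_n)$ be drawn independently from $\mathcal D$. The loss $\ell(\theta,z)\in[0,1]$ is measurable in $z$ and continuously differentiable in $\theta\in\mathbb R^d$. Let $L(\theta)=\mathbb E\,\ell(\theta,z)$, let $\hat L_W$ be the average loss on a batch $W$, and let $\hat L=\hat L_S$. The norm $\|\cdot\|$ is Euclidean, and $B(\theta,\rho)$ is a closed ball. The symbols $C,C_0,C_1$ denote universal constants, and $C$ may change from line to line.

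For a function $f$, we write $Pf$, $P_nf$ and $P_Wf$ for its averages under $\mathcal D$, $S$ and $W$. More generally, $P_bf$ is the average over $b$ independent draws from $\mathcal D$.

Parameters are selected from a compact set $\Theta$. Let $H(r)$ be the logarithm of the least number of sets of diameter at most $r$ that cover $\Theta$. We say that $\Theta$ has *complexity* $\kappa$ if $H(r)\le\kappa/r^2$ for $0<r\le1$. Our main example is
$$\Theta_A=\{\theta:\|\theta\|_1\le A\},\qquad A\ge1 .$$
It has complexity $5A^2\log(2d+1)$ by Maurey's argument: each point is within $r/2$ of an average of $\lceil4A^2/r^2\rceil$ points from $\{0,\pm Ae_1,\dots,\pm Ae_d\}$.

### 3.1. Zeroth-Order and First-Order Flatness

GAM evaluates its penalty on mini-batches, so we include the batch size in the definitions of [21].

**Definition 3.1.** Let $W$ consist of $b$ uniform draws from $S$ with replacement. For $b=\infty$, let $W=S$. Define
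$$R^{(0)}_{\rho,b}(\theta)=\mathbb E_W\max_{\theta'\in B(\theta,\rho)}\big(\hat L_W(\theta')-\hat L_W(\theta)\big),\qquad
R^{(1)}_{\rho,b}(\theta)=\rho\,\mathbb E_W\max_{\theta'\in B(\theta,\rho)}\|\nabla\hat L_W(\theta')\|.$$

The mean value theorem gives
$$R^{(0)}_{r,b}(\theta)\le\frac r\rho\,R^{(1)}_{\rho,b}(\theta)\qquad\text{for all } r\le\rho. \tag{1}$$

**Definition 3.2.** A *$(j,k)$-objective* is a function
$$F(\theta)=\hat L(\theta)+\sum_{i=1}^{j}\alpha_iR^{(0)}_{\rho_i,b_i}(\theta)+\sum_{i=j+1}^{j+k}\alpha_iR^{(1)}_{\rho_i,b_i}(\theta),\qquad\alpha_i\ge0 .$$
SAM, GAM and SAM+GAM have types $(1,0)$, $(0,1)$ and $(1,1)$.

### 3.2. Problems with a Smooth Optimum

**Definition 3.3.** A problem $(\ell,\mathcal D)$ is *regular* on $\Theta$ if some $\theta^*\in\Theta$ minimizes $L$ over $\mathbb R^d$ and $\nabla\ell(\cdot,z)$ is $1$-Lipschitz on $B(\theta^*,1)$ for every $z$. The *excess risk* of $\theta$ is $L(\theta)-L(\theta^*)$.

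Outside $B(\theta^*,1)$ the landscape may be arbitrarily sharp. The learner does not know $\theta^*$.

## 4. Flatness Orders and Generalization Rates

Section 4.1 gives the generalization bound, Section 4.2 derives the rates, and Section 4.3 shows that they are tight. All proofs are in Appendix A.

The following heuristic explains the exponents. Let $\Lambda=n\varepsilon^2/\kappa$. The set $\Theta$ has room for about $e^{\kappa/r^2}$ plateaus of width $r$. One of them can lower the training loss by $\varepsilon$ by fitting the noise of a fraction $q\approx\Lambda r^2$ of the examples.

For $\rho>r$, this plateau has zeroth-order flatness about $q$ and first-order flatness about $\rho q/r$. At the optimum both measures are about $\rho^2$. Hence a zeroth-order term prefers the optimum when $r<\rho<\Lambda^{1/2}r$, and a first-order term prefers it when $r<\rho<\Lambda r$.

The dangerous widths are those with $\varepsilon\le q\le1$, and they span a factor $\varepsilon^{-1/2}$. Excluding all of them requires $\Lambda^{j/2+k}\ge\varepsilon^{-1/2}$, that is, $n\ge\kappa\varepsilon^{-2-1/m}$.

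### 4.1. A Multi-Scale Generalization Bound

**Proposition 4.1.** Fix $\delta\in(0,1)$, radii $0<r_0<\dots<r_K$, batch sizes $b_0,\dots,b_K$, and weights $w_1,\dots,w_K\in(0,1]$. For $1\le t\le K+1$, put
$$x_t=2H(r_{t-1})+2\log(n+1)+\log\frac{3(K+1)}\delta .$$
Suppose that $nw_t^2\ge384\,b_tx_t$ for $1\le t\le K$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
$$L(\theta)\le\hat L(\theta)+R^{(0)}_{r_0,b_0}(\theta)+\sum_{t=1}^K\Big(w_tR^{(0)}_{r_t,b_t}(\theta)+\frac{15x_t}{nw_t}\Big)+\sqrt{\frac{x_{K+1}}{2n}}+\frac1n .$$

**Remark.** Regularity is not needed here. The case $K=0$ is the bound of [15], up to constants and logarithms. For $K\ge1$, the square-root term involves only the largest radius, while only the smallest radius needs weight one. By (1), a single first-order term controls a whole range of the radii.

### 4.2. Rates of Flatness-Regularized Minimization

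In this subsection $\Theta$ has complexity $\kappa$, $\delta\in(0,1/3)$, and $\kappa_n=\kappa+\log(n/\delta)$. The constant $C_0$ is sufficiently large.

**Theorem 4.2.** Let $1\le m=j+2k\le n$, and suppose that
$$\varepsilon=(C_0\kappa_n/n)^{m/(2m+1)}<1 .$$
There is a $(j,k)$-objective $F$, with radii at most $1$ and tuning determined by $(j,k,\varepsilon)$, that has the following property. For every regular problem, with probability at least $1-3\delta$, every $\theta\in\Theta$ with $F(\theta)\le F(\theta^*)+\varepsilon$ satisfies
$$L(\theta)-L(\theta^*)\le C\big(m+\log(1/\varepsilon)\big)\,\varepsilon .$$

**Remark.** The conclusion applies to every minimizer of $F$ over $\Theta$. With $m=\lceil\log n\rceil$, it gives the parametric rate $\sqrt{\kappa_n/n}$ up to a factor $\log n$.

Theorem 4.2 gives each term its own batch size. To let SAM and GAM share a batch, we use the following inequality.

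**Lemma 4.3.** Let $\mathcal F$ be a finite set of measurable functions with values in $[-1,1]$. Let $w\in(0,1]$, and let $b\ge1$ be an integer with $nw^2\ge b$. Then
$$\mathbb E\max_{f\in\mathcal F}(P_n-P)f\le12w\,\mathbb E\max_{f\in\mathcal F}(P_b-P)f+\frac{16\log|\mathcal F|}{nw}.$$

**Theorem 4.4.** Suppose that $\varepsilon=(C_0\kappa_n/n)^{3/7}\le1/64$. Put $b=\lceil1/\varepsilon\rceil$ and $K=\lceil\frac13\log_2(1/\varepsilon)\rceil$. The conclusion of Theorem 4.2 holds with $m=3$ for
$$F=\hat L+R^{(0)}_{\varepsilon^{1/2},\,b}+24K\varepsilon^{2/3}\,R^{(1)}_{\varepsilon^{1/6},\,b}.$$

### 4.3. Matching Lower Bounds

Given a collection of flatness measures, say that $p$ *dominates* $\theta$ if both of the following hold:

- $p$ has strictly smaller training loss, $\ell_1$ norm and $\ell_2$ norm than $\theta$;
- no measure in the collection is larger at $p$ than at $\theta$.

A point dominated by some $p\in\Theta$ cannot minimize an objective built from these measures, even with weight decay or an $\ell_1$ penalty added.

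**Theorem 4.5.** Let $m\ge0$, $A\ge100$, $n\ge7^{4m+2}A^2$ and $d\ge7n$. Put
$$\varepsilon=\frac1{4000}\Big(\frac{A^2}n\Big)^{m/(2m+1)}.$$
There is a regular problem on $\Theta_A$, with loss infinitely differentiable in $\theta$, for which the following holds with probability at least $0.9$.

For every collection of $j$ zeroth-order and $k$ first-order measures with $j+2k\le m$, radii at most $A/4$ and arbitrary batch sizes, some $p\in\Theta_A$ dominates every point of excess risk less than $\varepsilon$. In particular, every minimizer of every such $(j,k)$-objective has excess risk at least $\varepsilon$.

**Remark.** The event does not depend on the tuning. Validation, or even choosing the tuning with knowledge of $\mathcal D$, therefore does not help.

Theorems 4.2, 4.4 and 4.5 give Table 1. On the problem for $m=1$, every tuning of SAM is polynomially worse than tuned GAM. On the problem for $m=2$, every tuning of SAM alone or GAM alone is polynomially worse than tuned SAM+GAM. Both comparisons take $A$ fixed and $d$ polynomial in $n$.

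**Proposition 4.6.** On the same event, the domination statement of Theorem 4.5 holds for any number of measures of either order, with radii at most $A/4$, in each of these cases:

(a) $m=1$, and the batch sizes are all $\infty$ or all $1$;

(b) $m=2$, and all measures have the same radius.

Thus full-batch first-order flatness does not improve on the rate of SAM, and SAM+GAM with a common radius does not improve on the rate of GAM.

## 5. Discussions

For the problems studied here, the two questions of [21] have a common answer. Each flatness term excludes spurious minima over a limited range of widths. On a logarithmic scale, the range of a first-order term is twice that of a zeroth-order term, and terms at suitably different radii cover adjacent ranges. Thus GAM has the same rate as two SAM terms, and SAM+GAM has the same rate as three. Theorem 4.4 suggests a small radius for the zeroth-order term and a larger one for the first-order term.

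The results have several limitations.

- They concern exact inner maxima and minimizers of the objective, not the trajectories of the one-step algorithms.
- The hard problem is a constructed loss that depends on $n$. It is not a neural network.
- The lower bound concerns flatness averaged over batches, as in Definition 3.1. It does not cover nonlinear transformations applied before averaging.
- The separation needs high dimension. On a bounded set in fixed dimension, $H(r)$ is logarithmic in $1/r$, and one term already gives a nearly parametric rate.
- The ablation in [21] reports gains with a common radius. By Proposition 4.6(b), worst-case exponents do not explain those gains.

## References

[1] M. Andriushchenko, N. Flammarion. Towards understanding sharpness-aware minimization. ICML, 2022.

[2] J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. Theoretical Computer Science, 2009.

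[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] S. Chatterjee. A generalization of the Lindeberg principle. Annals of Probability, 2006.

[5] V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximation of suprema of empirical processes. Annals of Statistics, 2014.

[6] Z. Chen, J. Zhang, Y. Kou, X. Chen, C.-J. Hsieh, Q. Gu. Why does sharpness-aware minimization generalize better than SGD? arXiv:2310.07269.

[7] E. Clerico, A. Shidani, G. Deligiannidis, A. Doucet. Chained generalisation bounds. arXiv:2203.00977.

[8] L. Dinh, R. Pascanu, S. Bengio, Y. Bengio. Sharp minima can generalize for deep nets. ICML, 2017.

[9] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. Journal of Functional Analysis, 1967.

[10] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

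[11] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

[12] S. Hochreiter, J. Schmidhuber. Flat minima. Neural Computation, 1997.

[13] N. S. Keskar, D. Mudigere, J. Nocedal, M. Smelyanskiy, P. T. P. Tang. On large-batch training for deep learning: generalization gap and sharp minima. ICLR, 2017.

[14] V. Nagarajan, J. Z. Kolter. Deterministic PAC-Bayesian generalization bounds for deep networks via generalizing noise-resilience. arXiv:1905.13344.

[15] M. D. Norton, J. O. Royset. Diametrical risk minimization: theory and computations. arXiv:1910.10844.

[16] M. Schliserman, S. Vansover-Hager, T. Koren. Flat minima and generalization: insights from stochastic convex optimization. arXiv:2511.03548.

[17] H. Vardhan, H. Taheri, A. Mazumdar. Flatness and generalization: learning multi-index models with homogeneous neural networks. arXiv:2606.04429.

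[18] C. Wei, T. Ma. Data-dependent sample complexity of deep neural networks via Lipschitz augmentation. arXiv:1905.03684.

[19] K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.

[20] K. Wen, Z. Li, T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. arXiv:2307.11007.

[21] X. Zhang, R. Xu, H. Yu, H. Zou, P. Cui. Gradient norm aware minimization seeks first-order flatness and improves generalization. CVPR, 2023. arXiv:2303.03108.

## Appendix A. Proofs

We use the standard inequalities of Hoeffding, McDiarmid and Efron–Stein [3]. We also use the empirical Bernstein inequality [2, Theorem 1]. It states that if $f$ takes values in $[-1,1]$ and $V=P_n(f-P_nf)^2$, then with probability at least $1-3e^{-x}$,
$$|P_nf-Pf|\le\sqrt{2Vx/n}+6x/n. \tag{2}$$
Finally, Hölder's inequality gives
$$(\mathbb EX^2)^3\le(\mathbb E|X|)^2\,\mathbb EX^4. \tag{3}$$

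### A.1. Proof of Proposition 4.1

**Lemma A.1.** Let $f$ take values in $[-1,1]$ and have empirical variance $V$. For batches of size $b<\infty$, put $a=\mathbb E_W|P_Wf-P_nf|$. Then $V\le3ba^2+2a$.

*Proof.* Given $S$, the variable $X=b(P_Wf-P_nf)$ is a sum of $b$ independent centered variables, each bounded by $2$ and with variance $V$. So $\mathbb EX^2=bV$ and $\mathbb EX^4\le3b^2V^2+4bV$. By (3), $V^2\le3ba^2V+4a^2$, which implies the claim. ∎

**The chain.** For each $t$, partition $\Theta$ into at most $e^{H(r_t)}$ sets of diameter at most $r_t$. Refine this partition by the value of $\lfloor nL(\theta)\rfloor$. This gives at most $(n+1)e^{H(r_t)}$ cells, which do not depend on $S$.

Choose one point in each cell, and let $\pi_t\theta$ be the point chosen in the cell of $\theta$. Then $\|\pi_t\theta-\theta\|\le r_t$, and the values of $L$ at $\theta,\pi_0\theta,\dots,\pi_K\theta$ differ by at most $1/n$. Put
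$$\Delta_t=\hat L(\pi_t\theta)-\hat L(\theta),\qquad f_{t,\theta}=\ell(\pi_t\theta,\cdot)-\ell(\pi_{t-1}\theta,\cdot).$$

Apply (2) with $x=x_t$ to each of the at most $(n+1)^2e^{2H(r_{t-1})}$ functions $f_{t,\theta}$, for $1\le t\le K$. Apply Hoeffding's inequality to each point $\pi_K\theta$. With probability at least $1-\delta$, all these inequalities hold. In particular,
$$L(\theta)-\hat L(\theta)\le\Delta_K+\sqrt{x_{K+1}/(2n)}+1/n. \tag{4}$$
Since $\mathbb E_W\hat L_W=\hat L$, we also have $\Delta_0^+\le R^{(0)}_{r_0,b_0}(\theta)$.

**One link.** Fix $t\ge1$. Abbreviate $f=f_{t,\theta}$, $w=w_t$, $b=b_t$, $x=x_t$ and $R=R^{(0)}_{r_t,b_t}(\theta)$. For $s\in\{t-1,t\}$, define
$$Y_s=\max_{B(\theta,r_t)}\hat L_W-\hat L_W(\pi_s\theta).$$
Then $Y_s\ge0$, $\mathbb E_WY_s=R-\Delta_s$, and $P_Wf=Y_{t-1}-Y_t$. A nonnegative variable satisfies $\mathbb E|Y-\mathbb EY|\le2\mathbb EY$, so
$$a:=\mathbb E_W|P_Wf-P_nf|\le2(2R-\Delta_{t-1}-\Delta_t).$$

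The hypothesis gives $\sqrt{6bx/n}\le w/8$. By Lemma A.1 and the AM–GM inequality,
$$\sqrt{2Vx/n}\le a\sqrt{6bx/n}+2\sqrt{ax/n}\le\frac{wa}4+\frac{8x}{nw}.$$
Now $P_nf=\Delta_t-\Delta_{t-1}$ and $Pf\le1/n\le x/n$. Thus (2) yields
$$(1+w/2)\Delta_t\le(1-w/2)\Delta_{t-1}+wR+\frac{15x}{nw}.$$
Hence $\Delta_t^+\le\Delta_{t-1}^++wR+15x/(nw)$. Summing over $t$ and using (4) proves the proposition. ∎

### A.2. Proof of Theorem 4.2

**Lemma A.2.** Consider a regular problem, and let $\varepsilon\in(0,1)$ satisfy $n\varepsilon^2\ge\log(1/\delta)\ge1$. With probability at least $1-2\delta$, we have $\hat L(\theta^*)\le L(\theta^*)+\varepsilon$ and
$$R^{(0)}_{\rho,b}(\theta^*)\le R^{(1)}_{\rho,b}(\theta^*)\le C\rho^2\qquad\text{for all }\rho\in[\varepsilon,1]\text{ and }b\ge\rho^{-2}.$$

*Proof.* The first claim is Hoeffding's inequality.

Let $g(z)=\nabla\ell(\theta^*,z)$. A unit step against $g(z)$ gives $0\le1-\|g(z)\|+1/2$, so $\|g(z)\|\le3/2$. Gradients are therefore bounded on $B(\theta^*,1)$, and $\mathbb Eg=\nabla L(\theta^*)=0$. It follows that $\mathbb E\|P_ng\|\le3/(2\sqrt n)$. By McDiarmid's inequality, $\|P_ng\|\le C\varepsilon$ with probability at least $1-\delta$.

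Also $\mathbb E_W\|P_Wg-P_ng\|\le3/(2\sqrt b)$. Smoothness now gives
$$R^{(1)}_{\rho,b}(\theta^*)\le\rho\big(\rho+3/(2\sqrt b)+C\varepsilon\big)\le C\rho^2 .$$
The remaining inequality is (1). ∎

**Tuning.** Put $\gamma=\varepsilon^{-1/(2m)}>1$, so that $n=C_0\kappa_n\gamma^2/\varepsilon^2$. Order the terms arbitrarily. Count each zeroth-order term as $1$ and each first-order term as $2$. The term at which the running count reaches $c$ receives
$$\rho=\gamma^{c-m-1}\in[\sqrt\varepsilon,1/\gamma],\qquad b=\lceil\rho^{-2}\rceil\le2\rho^{-2}.$$

Assign scales to the terms as follows.

- A zeroth-order term owns the single scale $\rho$.
- A first-order term owns the scales $\rho\gamma^{-2+2i/N}$ for $i=1,\dots,N$, where $N=\lceil2\log_2\gamma\rceil$. If it comes first, it also owns $\rho\gamma^{-2}$.

The coefficient of a term is $\varepsilon/\rho^2$ times the number of scales it owns.

List all the scales as $r_0<\dots<r_K=1/\gamma$. Then $K\le m+\frac12\log_2(1/\varepsilon)$. If $r_t$ belongs to a term with parameters $(\rho,b)$, set
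$$b_t=b,\qquad w_t=\frac{\varepsilon}{\rho r_t}.$$
Either type of first term gives $w_0=1$, and hence $w_t\le1$ for all $t$.

By (1), $w_tR^{(0)}_{r_t,b_t}$ is at most $\varepsilon/\rho^2$ times the flatness measure of the term that owns $r_t$. Therefore
$$\sum_{t=0}^Kw_tR^{(0)}_{r_t,b_t}\le F-\hat L. \tag{5}$$

**Error terms.** Let $t\ge1$. For a zeroth-order term, $r_t=\rho=\gamma r_{t-1}$. For a first-order term, $r_t\le2r_{t-1}$ and $\rho\le\gamma^2r_{t-1}$. In both cases,
$$r_t\le2\gamma r_{t-1},\qquad\rho r_t\le2\gamma^2r_{t-1}^2 .$$
Since $K+1\le3n$, we have $x_t\le C_1\kappa_n/r_{t-1}^2$ for $1\le t\le K+1$. Take $C_0\ge3072C_1$. Then, for $1\le t\le K$,
$$nw_t^2=\frac{C_0\kappa_n\gamma^2}{\rho^2r_t^2}\ge\frac{C_0\kappa_n}{4\rho^2r_{t-1}^2}\ge384\,b_tx_t,
\qquad
\frac{15x_t}{nw_t}\le\frac{15C_1\varepsilon\rho r_t}{C_0\gamma^2r_{t-1}^2}\le\varepsilon .$$
Also $\sqrt{x_{K+1}/(2n)}\le\varepsilon$ and $1/n\le\varepsilon$.

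Proposition 4.1 and (5) now give $L\le F+(K+2)\varepsilon$ on $\Theta$. Lemma A.2 gives $F(\theta^*)\le L(\theta^*)+C(K+1)\varepsilon$. Combining the two proves the theorem. ∎

### A.3. Proof of Lemma 4.3

Write $D_b=\mathbb E\max_f(P_b-P)f\ge0$. Averaging over subsamples shows that $D_M\le D_b$ for $M\ge b$. Put
$$g_f=(f-Pf)/4,\qquad\lambda=w/4,\qquad s=\lfloor w^{-2}\rfloor .$$

**One replacement.** Fix a probability measure on $\mathcal F$, and denote its average by $\langle\cdot\rangle$. Let $\tilde g_f=g_f-\langle g\rangle$ and $V=\langle P\tilde g^2\rangle$. Then $|\tilde g_f|\le1$, $P\tilde g_f=0$, $\langle\tilde g(z)\rangle=0$ and $P\langle g\rangle=0$.

We have $e^y\ge1+y+y^2/3$ on $[-1,1]$ and $\log(1+y)\ge y/2$ on $[0,1]$. So, for one fresh example $z'$,
$$\mathbb E\log\langle e^{g(z')}\rangle=\mathbb E\log\langle e^{\tilde g(z')}\rangle\ge V/6. \tag{6}$$

Now take a group $I$ of at most $s$ fresh examples. Use Jensen's inequality, then $e^y\le1+y+y^2$ on $[-1,1]$, then $e^y\le1+2y$ on $[0,1]$. This gives
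$$\mathbb E\log\big\langle e^{\lambda\sum_{i\in I}g(z_i)}\big\rangle
=\mathbb E\log\big\langle e^{\lambda\sum_{i\in I}\tilde g(z_i)}\big\rangle
\le\log\big\langle e^{s\lambda^2P\tilde g^2}\big\rangle\le2s\lambda^2V\le V/8. \tag{7}$$

**All replacements.** Split the sample into $M=\lceil n/s\rceil$ groups of size at most $s$. Then $b\le nw^2\le M\le3nw^2$. In the expression
$$\mathbb E\log\sum_f\exp\Big(\lambda\sum_{i=1}^ng_f(z_i)\Big),$$
replace the groups one at a time, each by a single fresh example with coefficient $1$.

At each step, condition on the other summands. Use the measure on $\mathcal F$ proportional to the exponential of their sum. By (6) and (7), the expectation does not decrease. Hence
$$\frac{\lambda n}4D_n\le\mathbb E\log\sum_f\exp\Big(\sum_{i=1}^Mg_f(z_i')\Big)\le\log|\mathcal F|+\frac M4D_M .$$
Substituting $\lambda=w/4$ and $MD_M\le3nw^2D_b$ proves the lemma. ∎

### A.4. Proof of Theorem 4.4

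Put $\gamma=\varepsilon^{-1/6}\ge2$ and $\rho=1/\gamma$, so that $n=C_0\kappa_n\gamma^{14}$. Choose geometrically spaced scales
$$r_0=\gamma^{-3}<\dots<r_K=\rho/2 .$$
Consecutive ratios are at most $2$. For $t\ge1$, put $w_t=\varepsilon/(\rho r_t)$. Then $\gamma^{-4}\le w_t\le1$, so $nw_t^2\ge C_0\kappa_n\gamma^6\ge b$.

Use the chain of Section A.1. For a cell $Q$ at scale $r_K$ and $1\le t\le K$, define
$$\mathcal F=\{f_{t,\theta'}:\theta'\in Q\},\qquad G=\mathbb E_W\max_{f\in\mathcal F}P_Wf .$$
Then $\log|\mathcal F|\le C\kappa_n/r_{t-1}^2$, and $|Pf|\le1/n$ for all $f\in\mathcal F$.

If $\theta,\theta'\in Q$, the points $\pi_t\theta'$ and $\pi_{t-1}\theta'$ lie in $B(\theta,\rho)$ and are at most $2r_t$ apart. Thus
$$G\le\frac{2r_t}\rho R^{(1)}_{\rho,b}(\theta)\qquad\text{for every }\theta\in Q. \tag{8}$$

Next, let $I$ be the set of distinct indices drawn for $W$. By symmetry, the conditional mean of $P_Wf$ given $S$ and $I$ is the average of $f$ over $I$. We have $|I|\le b$, and the expected maximum of a sample average is nonincreasing in the sample size. Jensen's inequality therefore gives
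$$\mathbb EG\ge\mathbb E\max_fP_bf\ge\mathbb E\max_f(P_b-P)f-1/n .$$

Set $Y=\max_f(P_n-P)f-12w_tG$. By Lemma 4.3,
$$\mathbb EY\le\frac{12}n+\frac{C\kappa_n\rho r_t}{n\varepsilon r_{t-1}^2}\le\frac{12}n+\frac{C\kappa_n\gamma^2}{n\varepsilon}\le C\varepsilon .$$

Changing one example changes $G$ by at most $2/n$, since that example has expected multiplicity $b/n$ in $W$. So it changes $Y$ by at most $26/n$. There are at most $(n+1)e^{4\kappa\gamma^2}$ cells $Q$, and $\sqrt{\kappa_n\gamma^2/n}\le\varepsilon$.

Apply McDiarmid's inequality to every pair $(Q,t)$, and Hoeffding's inequality to every point $\pi_K\theta$. With probability at least $1-\delta$, every $Y$ is at most $C\varepsilon$, and $L-\hat L\le\Delta_K+C\varepsilon$ on $\Theta$. On this event, (8) gives
$$\Delta_t-\Delta_{t-1}=P_nf_{t,\theta}\le24\varepsilon^{2/3}R^{(1)}_{\rho,b}(\theta)+C\varepsilon .$$

Since $\Delta_0\le R^{(0)}_{r_0,b}(\theta)$, summing over $t$ yields $L\le F+C(K+1)\varepsilon$ on $\Theta$. Lemma A.2 applies to both terms of $F$ and gives $F(\theta^*)\le L(\theta^*)+C(K+1)\varepsilon$. The theorem follows. ∎

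### A.5. Proof of Theorem 4.5

**Parameters.** Let $\gamma=(n/A^2)^{1/(4m+2)}\ge7$, so that $\varepsilon=\gamma^{-2m}/4000$. For every integer $t$, let $r_t=\gamma^{t-m-1}$. For $0\le t\le m$, we have $r_t\le1/7$, and we set
$$q_t=\frac{r_{t+1}^2}{32},\qquad h_t=\Big\lfloor\frac{A^2}{600r_t^2}\Big\rfloor\ge\frac{A^2}{1200r_t^2}.$$
Direct substitution gives
$$h_t\le nq_t\le n,\qquad\frac{\gamma^{-2m}}{196}\le\sqrt{\frac{q_th_t}n}\le\frac{\gamma^{-2m}}{138}. \tag{9}$$

**Locations.** Reserve coordinate vectors $e_*,e_0,\dots,e_m$, and set $\theta^*=Ae_*$. At least $6n$ coordinates remain.

A greedy packing of $\{\pm1\}^{6h_t}$ has at least $e^{6h_t/8}\ge2^{h_t}$ words at pairwise Hamming distance at least $6h_t/4$. Scale $2^{h_t}$ of these words by $5r_t/\sqrt{6h_t}$ and place them in the remaining coordinates. This gives vectors $u_{t,v}$, indexed by $v\in\{\pm1\}^{h_t}$, with
$$\|u_{t,v}\|=5r_t,\qquad\|u_{t,v}\|_1\le A/2,\qquad\|u_{t,v}-u_{t,v'}\|\ge5r_t\quad(v\ne v').$$
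Put $p_{t,v}=(A/4)e_t+u_{t,v}$. Then $\|p_{t,v}\|_1\le3A/4$.

**The loss.** Fix a smooth function $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1)$, vanishes outside $B(0,2)$, and satisfies $\|\nabla\varphi\|\le2$.

An example $z=(U,\sigma,J_0,\dots,J_m)$ has independent components. The variable $U$ is uniform on $[0,1]$, $\sigma$ is a uniform sign, and $J_t$ is uniform on $\{1,\dots,h_t\}$. With $y=\theta-\theta^*$, $y_*=\langle y,e_*\rangle$ and $\chi=\varphi(y/2)$, define
$$\ell(\theta,z)=\frac14+\chi\Big(\frac{\|y\|^2}{32}+\frac{\sigma y_*}{16}\Big)+(1-\chi)\varepsilon+\frac\sigma4\sum_{t=0}^m\mathbf 1\{U\le q_t\}\sum_vv_{J_t}\,\varphi\Big(\frac{\theta-p_{t,v}}{r_t}\Big).$$

The bumps with index $t$ have disjoint supports inside $B((A/4)e_t,1)$. Since $A\ge100$, the ball $B(p_{t,v},A/4)$ meets neither the bumps with other indices nor $B(\theta^*,4)$. It follows that $\ell\in[0,1]$. On $B(\theta^*,2)$ the loss is quadratic with Hessian $I/16$. Moreover,
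$$L(\theta)=\tfrac14+\chi\|y\|^2/32+(1-\chi)\varepsilon .$$
So the problem is regular, and $L(\theta^*)=1/4$.

Call $\theta$ *good* if its excess risk is less than $\varepsilon$. A good point has $\|y\|^2<32\varepsilon$, and hence $\|y\|<0.1$. Its $\ell_1$ and $\ell_2$ norms therefore exceed $3A/4$, and so exceed those of every $p_{t,v}$.

**The event.** For $1\le a\le h_t$, define
$$X_{t,a}=\sum_{i=1}^n\sigma_i\mathbf 1\{U_i\le q_t,\ J_{t,i}=a\},\qquad T_t=\sum_a|X_{t,a}|,\qquad\mu_t=\sqrt{nq_th_t}.$$
Here $s:=\mathbb EX_{t,a}^2=nq_t/h_t\ge1$, and $\mathbb EX_{t,a}^4\le3s^2+s\le4s^2$. By (3), $\sqrt s/2\le\mathbb E|X_{t,a}|\le\sqrt s$. Hence $\mu_t/2\le\mathbb ET_t\le\mu_t$.

Deleting example $i$ changes $T_t$ by at most $\mathbf 1\{U_i\le q_t\}$. The Efron–Stein inequality gives $\operatorname{Var}T_t\le nq_t=\mu_t^2/h_t$.

Let $\bar\sigma$ be the sample mean of the signs. Consider the event on which, for all $t$,
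$$\mu_t/4\le T_t\le5\mu_t/4,\qquad P_n\mathbf 1\{U\le q_t\}\le2q_t,\qquad\bar\sigma^2\le100/n. \tag{10}$$
By Chebyshev's inequality, its complement has probability at most
$$0.01+17\sum_t\frac1{h_t}\le0.01+\frac{20400}{A^2(\gamma^2-1)}<0.1 .$$
Assume (10) from now on.

**Training losses.** Let $p_t=p_{t,v}$, where the signs $v_a$ are chosen so that $v_aX_{t,a}=-|X_{t,a}|$. By (9) and (10),
$$\hat L(p_t)=\frac14+\varepsilon-\frac{T_t}{4n}\le\frac14+\varepsilon-\frac{\gamma^{-2m}}{3136}<\frac14-\frac\varepsilon4 .$$
A good point satisfies
$$\hat L(\theta)\ge\frac14-\frac{\bar\sigma^2}{32}\ge\frac14-\frac4n\ge\frac14-\frac\varepsilon{10},$$
because $n\ge490000\,\gamma^{2m}$. Thus every $p_t$ has smaller training loss than every good point.

**Flatness.** Let $\rho\le A/4$ and $\bar\rho=\min(\rho,1)$. If $\theta$ is good, then $\hat L_W$ is quadratic on $B(\theta,1)$ with Hessian $I/16$. So, for every $b$,
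$$R^{(0)}_{\rho,b}(\theta)\ge\bar\rho^2/32,\qquad R^{(1)}_{\rho,b}(\theta)\ge\rho\bar\rho/16. \tag{11}$$

At $p_t$, both measures vanish when $\rho\le r_t$. For larger $\rho$, the function $\hat L_W$ on $B(p_t,\rho)$ is a constant plus disjoint bumps. Their coefficients are at most $\frac14P_W\mathbf 1\{U\le q_t\}$ in absolute value. Averaging over $W$ and using (10), we obtain, for every $b$,
$$R^{(0)}_{\rho,b}(p_t)\le q_t=\frac{r_{t+1}^2}{32},\qquad R^{(1)}_{\rho,b}(p_t)\le\frac{\rho q_t}{r_t}=\frac{\rho\,r_{t+2}}{32}. \tag{12}$$

Compare (11) with (12).

- A zeroth-order measure can be larger at $p_t$ than at some good point only if $r_t<\bar\rho<r_{t+1}$. This holds for at most one $t$.
- A first-order measure can be larger at $p_t$ than at some good point only if $r_t<\bar\rho<r_{t+2}$. This holds for at most two values of $t$.

The collection therefore excludes at most $j+2k\le m$ of the $m+1$ indices. For any remaining index $t$, the point $p_t$ dominates every good point. ∎

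### A.6. Proof of Proposition 4.6

We keep the notation of Section A.5.

(a) Let $m=1$, so that $r_0=\gamma^{-2}$ and $r_1=\gamma^{-1}$.

Suppose first that all batch sizes are $\infty$. By (9) and (10), the coefficients in $\hat L$ of the bumps with index $1$ are at most $T_1/(4n)\le r_1^2/440$ in absolute value. For $\rho>r_1$,
$$R^{(0)}_{\rho,\infty}(p_1)\le\frac{r_1^2}{220}\le\frac{\bar\rho^2}{32},\qquad R^{(1)}_{\rho,\infty}(p_1)\le\frac{\rho r_1}{220}\le\frac{\rho\bar\rho}{16}.$$
Both measures vanish at $p_1$ for $\rho\le r_1$. By (11), $p_1$ dominates every good point.

Suppose next that all batch sizes are $1$. At a good point, each example has gradient $(y+\sigma e_*)/16$, whose norm is at least $1/32$. By convexity of the loss on $B(\theta,1)$,
$$R^{(0)}_{\rho,1}(\theta)\ge\bar\rho/32,\qquad R^{(1)}_{\rho,1}(\theta)\ge\rho/32 .$$
Here $q_0=r_0/32$. For $\rho>r_0$, (12) bounds the two measures at $p_0$ by $r_0/32\le\bar\rho/32$ and $\rho/32$, respectively. Both vanish for $\rho\le r_0$. Thus $p_0$ dominates every good point.

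(b) Let $m=2$, and let $\rho$ be the common radius. A measure of either order can exclude $t$ only if $r_t<\bar\rho<r_{t+2}$. At most two of the three indices satisfy this condition. For a remaining index $t$, the point $p_t$ dominates every good point. ∎
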